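# Learning from a Teacher Who Is Still Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gasarch and Lee studied machines that infer the *answers* to logical queries about a computable function. We ask whether such a machine can serve as the *teacher* of machines that learn programs via queries. Let $[1,n]\mathrm T_k\mathcal I(L)$ consist of the classes that a team of $n$ machines can learn from every teacher who revises each answer at most $k$ times. For $\mathcal I\in\{\mathrm{EX},\mathrm{BC}\}$ and the usual query languages $L$, we determine all inclusions among these types:

$$[1,n]\mathrm T_k\mathcal I(L)\subseteq[1,m]\mathrm T_\ell\mathcal I(L)\iff m\ge n+\max(0,\ell-k)\left\lfloor\frac{n}{k+1}\right\rfloor .$$

The inclusions hold for every query language. The separations are witnessed by teachers that infer their own answers from the data. We also show that a team of at most $k$ machines learns exactly what it could learn from finitely many queries to a truthful teacher. One consequence is that if a class is learnable via queries and its answers can be inferred with $k$ mindchanges, then $k+1$ passive machines learn it. Up to recoding, every class learned by $k+1$ passive machines arises in this way.

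*Key words:* Inductive Inference, Queries, Teams, Mindchanges

## 1 Introduction

A scientist who seeks the law behind some data may put questions to a colleague (e.g. "Will the comet ever return?"). In query inference [12] the colleague is never wrong. A real colleague, however, is a scientist too. She makes guesses from the data and sometimes withdraws them. The *answer inference machines* of Gasarch and Lee [10] model such a colleague: given a query and more and more data, the machine converges to the correct answer.

If the answers can be inferred, is a truthful teacher still needed? By [10, Lemma 8.2] she is not needed when the answers are inferred with no mindchanges, or when the learner asks only finitely many queries. In the remaining cases there is a difficulty. Each answer is eventually right, but there may be no moment at which all the answers in use are right.

We show that a single mindchange per query can make the truthful teacher indispensable to a lone learner. A team can do without her, and $k$ mindchanges cost exactly a factor $k+1$ in its size. With no uniform bound on the mindchanges, no finite team suffices.

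More generally, suppose that $n$ students can cope with every teacher who makes at most $k$ mindchanges per query. We show that one more mindchange costs exactly $\lfloor n/(k+1)\rfloor$ more students. If $n=a(k+1)+r$ with $0\le r\le k$, then the worst case is a team made of $a$ groups of $k+1$ students, each group imitating one query learner, and $r$ students who ignore the teacher. The main work is to prove that no other way of organizing a team is more sensitive to the teacher's errors.

Several earlier lines of work are related. Query learners with a truthful teacher were compared with passive teams in [9]. Gasarch and Pleszkoch [11] showed that finitely many queries to a limit computable oracle do not help a learner, whereas unrestricted queries to the halting set allow all computable functions to be learned [1]. Case, Kaufmann, Kinber and Kummer [5] found optimal success probabilities for learners that are given a tree of bounded width with the target as a branch. Our factor $k+1$ is close in spirit to their results. Erroneous answers to membership queries were studied in [2]. We know of no earlier comparison between teachers with different mindchange bounds. Our proofs use locking sequences [3], generic sets [7,13], amalgamation [6], the counting of convergent machines [15], and a variant of the omega operator of [10].

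Section 2 gives the definitions and Section 3 lists the results. Sections 4 and 5 prepare for the simulation, which is carried out in Section 6. Section 7 treats small teams, and Section 8 proves the matching lower bounds. We end with open problems.

## 2 Notations and Definitions

### 2.1 Standard Notations

We follow the notation of [10,17]. DEC is the class of total computable functions on $\mathbf N$, and $f[t]$ is the restriction of $f$ to $\{0,\dots,t\}$. Throughout, $\mathcal I$ is either EX or BC. A sequence of programs is *successful* for $f$ if it converges to a program for $f$ (when $\mathcal I=\mathrm{EX}$), or if almost all of its terms compute $f$ (when $\mathcal I=\mathrm{BC}$).

A class $\mathcal C\subseteq\mathrm{DEC}$ is in $[1,n]\mathcal I$ if there are $n$ passive machines such that, on each $f\in\mathcal C$, one of them outputs a successful sequence. A team of size $0$ learns only the empty class.

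**Theorem 2.1** ([16]) For all $n\ge1$, $[1,n]\mathcal I$ is properly contained in $[1,n+1]\mathcal I$. In particular, $\mathrm{DEC}\notin[1,n]\mathrm{BC}$.

**Definition 2.2** A *recoding* is a total computable operator $\Gamma:\mathbf N^\omega\to\mathbf N^\omega$ such that a single algorithm computes $f$ from $\Gamma(f)$ for all $f$.

Data and correct programs can be translated in both directions. Hence $\mathcal C\in[1,n]\mathcal I$ iff $\Gamma(\mathcal C)\in[1,n]\mathcal I$.

### 2.2 Query Languages

Query languages are as in [10]. They contain equality, numerals, a symbol $\mathcal F$ for the unknown function, and the symbols listed in brackets. The language $[\mathrm{Succ},<]^2$ also has set quantifiers. We fix a computable list $\phi_0,\phi_1,\dots$ of the queries of $L$, without repetitions, and write $\phi(f)\in\{0,1\}$ for the true answer to $\phi$.

In Sections 4 to 7, $L$ is arbitrary. For the lower bounds we use the following languages, which we call *standard*:

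$$[\emptyset],\quad[\mathrm{Succ}],\quad[<],\quad[\mathrm{Succ},<],\quad[\mathrm{Succ},<]^2,\quad[+,<],\quad[+,<,\mathrm{POW}_b]\ \ (b\ge2).$$

Here $\mathrm{POW}_b$ is the set of powers of $b$. Sets are identified with their characteristic strings.

**Fact 2.3**

a) ([4]) From a query $\phi$ in $[\mathrm{Succ},<]^2$ one can compute a Büchi automaton that accepts exactly the sets satisfying $\phi$. It is decidable whether a given Büchi automaton accepts a given ultimately periodic string.

b) ([8]; see [10, Fact 2.12]) From a query $\phi$ in $[+,<,\mathrm{POW}_b]$ one can compute a query $\phi'$ in $[\mathrm{Succ},<]^2$ such that $\phi(\{b^i:i\in X\})=\phi'(X)$ for all $X\subseteq\mathbf N$.

A class is in $\mathrm{QAN}(L)$ if some machine, given any query $\phi$ and the initial segments of any $f$ in the class, converges to $\phi(f)$. It is in $\mathrm{QAN}_k(L)$ if this can always be done with at most $k$ mindchanges. As in [10, Lemma 7.7], the machine may read some data before its first guess.

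The type $[1,n]\mathrm Q\mathcal I(L)$ is defined like $[1,n]\mathcal I$, except that the machines may also ask queries and receive true answers. In $[1,n]\mathrm Q\mathcal I(L,*)$, on each function of the class, some member must succeed while asking only finitely many queries. Reading the data does not count as asking.

### 2.3 Teachers and Students

**Definition 2.4** Let $k\in\mathbf N\cup\{*\}$.

a) A *row* is an eventually constant string in $\{0,1\}^\omega$. It is a *$k$-row* if it changes value at most $k$ times. Every row is a $*$-row.

b) A *table* $\tau$ is an infinite sequence of rows. Entry $t$ of row $j$ is written $\tau(\phi_j,t)$.

c) A *$k$-teacher for $f$* is a table of $k$-rows such that $\lim_t\tau(\phi,t)=\phi(f)$ for every query $\phi$. It need not be computable.

d) A *student* is a total machine $P$ whose conjecture $P(f,\tau,t)$ at time $t$ is computed from $f[t]$ and the entries $\tau(\phi_j,u)$ with $j,u<t$. It *succeeds on* $\tau$ if its sequence of conjectures is successful for $f$.

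e) A team of students *learns $f$ from $k$-teachers* if on every $k$-teacher for $f$ some member succeeds. The members share the teacher.

f) $\mathcal C\in[1,n]\mathrm T_k\mathcal I(L)$ if some team of $n$ students learns every $f\in\mathcal C$ from $k$-teachers.

These types grow with $n$ and shrink as $k$ grows. Moreover

$$[1,n]\mathcal I\subseteq[1,n]\mathrm T_*\mathcal I(L)\subseteq[1,n]\mathrm T_0\mathcal I(L)=[1,n]\mathrm Q\mathcal I(L).$$

From now on $k$ and $\ell$ denote natural numbers.

**Note 2.5** We describe learners as oracle algorithms. Such an algorithm is effectively turned into a student (or a passive machine) by repeating its last conjecture while it waits for information or for a computation. An algorithm may also use a finite parameter that is known only in the limit, by restarting whenever the guess for the parameter changes. Both devices preserve success.

**Lemma 2.6** For $j\in\mathbf N\cup\{*\}$ we have $[1,n]\mathrm T_j\mathcal I(L)\cap\mathrm{QAN}_j(L)\subseteq[1,n]\mathcal I$, where $\mathrm{QAN}_*=\mathrm{QAN}$.

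**Proof:** The successive guesses of the answer inference machine form a $j$-teacher whose entries are computable from the data. Run the students on it. ■

### 2.4 Slips and Amalgams

The following terms let us treat EX and BC together. Fix $f$. A program is *refuted at time $t$* if, on some input $x\le t$, it halts within $t$ steps with a value other than $f(x)$.

For a finite set $D$ of programs, discard those refuted at time $t$. Let $\mathrm{am}_t(D)$ be the canonical program that runs the remaining ones in parallel and returns the first value found.

**Definition 2.7** A sequence $e_0,e_1,\dots$ *slips at $u$* if $e_{u+1}\ne e_u$ (when $\mathcal I=\mathrm{EX}$), or if $e_u$ is refuted at some time (when $\mathcal I=\mathrm{BC}$). It is *steady* if it slips only finitely often.

Slips can be enumerated from $f$ and the sequence. Every successful sequence is steady. The next lemma is standard (cf. [6,15]).

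**Lemma 2.8** Let $f$ and $n$ sequences $(e^i_t)_{t\ge0}$ be given.

a) If all are steady and one is successful, then $t\mapsto\mathrm{am}_t(\{e^1_t,\dots,e^n_t\})$ is successful.

b) For $1\le p\le n$ there is a procedure $\mathrm{Search}(p)$ that issues guesses, each naming $p$ of the sequences. It issues finitely many guesses iff at least $p$ sequences are steady. In that case its last guess names only steady sequences.

**Proof:** a) For large $t$, all programs that are not discarded compute restrictions of $f$, and one of them computes $f$. For EX, the set of these programs is also eventually constant.

b) Go through the pairs $(V,u)$, where $V$ is a set of $p$ sequences and $u\in\mathbf N$. Issue $V$, and move to the next pair when a member of $V$ is seen to slip at some $u'\ge u$. ■

## 3 Technical Summary

### 3.1 Trading Mindchanges for Students

For every $L$ and $k\le\ell$ (Corollary 6.2),

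$$[1,n]\mathrm T_k\mathcal I(L)\subseteq[1,N]\mathrm T_\ell\mathcal I(L),\qquad N=n+(\ell-k)\left\lfloor\frac n{k+1}\right\rfloor. \tag{1}$$

For example, passing from 2-teachers to 3-teachers turns teams of sizes $1,2,3,4,5,6$ into teams of sizes $1,2,4,5,6,8$.

### 3.2 When Are Finitely Many Queries Enough?

For every $L$ and $1\le n\le k$, we have $[1,n]\mathrm T_k\mathcal I(L)=[1,n]\mathrm Q\mathcal I(L,*)$ (Theorem 7.1). For standard $L$ this fails whenever $n>k$.

### 3.3 Separating the Team Hierarchies

Let $L$ be standard.

1) Up to recoding, $[1,n]\mathrm T_k\mathcal I(L)\cap\mathrm{QAN}_\ell(L)$ is exactly $[1,N]\mathcal I$ (Theorem 8.3). Hence (1) is optimal (Theorem 8.4).

2) A recoding of all of DEC lies in $\mathrm{QEX}(L)\cap\mathrm{QAN}(L)$ (Theorem 8.7).

## 4 When Can a Teacher Be Trusted?

An answer that has used up all its mindchanges is final. We show that either such answers reveal everything, or one mindchange can be removed from all rows at once. The argument resembles Kadin's hard/easy argument for the Boolean hierarchy [14].

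**Definition 4.1** Let $\tau$ be a $(k+1)$-teacher for $f$. A query $\phi$ is *certified* if, for some query $\psi$, the rows of $\psi$ and of $\psi\leftrightarrow\phi$ both change $k+1$ times.

**Lemma 4.2** The following hold uniformly in the $(k+1)$-teacher $\tau$.

a) From $\tau$ one can enumerate the certified queries together with their true answers.

b) If $\phi$ is not certified and $\beta=\phi(f)$, then from $\tau,\phi,\beta$ one can compute the entries of a $k$-teacher $\tau^{\phi,\beta}$ for $f$.

c) If some query is not certified, then a pair $(\phi,\beta)$ as in b) can be found from $\tau$ in the limit.

**Proof:** a) Once both rows have changed $k+1$ times, we know the true answers to $\psi$ and $\psi\leftrightarrow\phi$. They determine $\phi(f)$.

b) Given $\psi$, call $t$ *good* if $\tau(\psi\leftrightarrow\phi,t)$ equals the truth value of $\tau(\psi,t)\leftrightarrow\beta$. Both rows converge correctly, so almost all $t$ are good. Let $t_0<t_1<\cdots$ be the good times and put

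$$\tau^{\phi,\beta}(\psi,u)=\tau(\psi,t_u).$$

This row converges to $\psi(f)$. If it changes between $u$ and $u+1$, then the rows of $\psi$ and of $\psi\leftrightarrow\phi$ in $\tau$ both change between $t_u$ and $t_{u+1}$. Since $\phi$ is not certified, this happens at most $k$ times.

c) Guess the first query not yet seen to be certified, together with the teacher's current answer to it. ■

**Corollary 4.3** If $f\in\mathcal C\in\mathrm{QAN}_k(L)$, then the set of queries true of $f$ is decidable.

**Proof:** There is a computable $k$-teacher for $f$. By Lemma 4.2, a computable $(j+1)$-teacher yields a computable $j$-teacher, whether or not all queries are certified. Hence there is a computable $0$-teacher. ■

## 5 Locking a Student

In this section $f$ is fixed. Rows are coded as finite objects.

**Definition 5.1**

a) A *stem* $\sigma$ is a finite sequence of rows, and $|\sigma|$ is their number. It is *$k$-valid* if it is an initial part of a $k$-teacher for $f$.

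b) A *$j$-extension* of $\sigma$ is a table that begins with $\sigma$ and whose other rows are $j$-rows. These rows need not have correct limits.

c) A student $P$ is *$j$-locked at $\sigma$* if on no $j$-extension of $\sigma$ do its conjectures slip at any $u\ge|\sigma|$.

d) $P^\sigma$ is the student that overwrites the first $|\sigma|$ rows of its table by $\sigma$ and then runs $P$.

The conjectures of $P$ at times $u\le|\sigma|$ are the same on all tables that begin with $\sigma$. A slip depends on only finitely many entries. Hence a failure of $j$-locking can be discovered from the data alone, with no queries.

We define a program $H(P,\sigma,j,t)$, computable from its arguments and the data. For EX it is the conjecture of $P$ at time $|\sigma|$ on a table that begins with $\sigma$. For BC it is

$$\mathrm{am}_t\big(\{P(f,\rho,u):u\le t,\ \rho\text{ is a $j$-extension of }\sigma\}\big).$$

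**Lemma 5.2** If $P$ is $j$-locked at $\sigma$, then $t\mapsto H(P,\sigma,j,t)$ is steady. If in addition $P$ succeeds on some $j$-extension of $\sigma$, then this sequence is successful.

**Proof:** For EX the sequence is constant, and its value is the final conjecture of $P$ on every $j$-extension.

For BC, only the finitely many conjectures made before time $|\sigma|$ can ever be refuted. So for large $t$ the amalgam computes a restriction of $f$. Under the additional hypothesis it eventually includes a program for $f$. ■

**Lemma 5.3** Suppose that the team $\mathcal P=(P_1,\dots,P_n)$ learns $f$ from $k$-teachers, $\sigma$ is $k$-valid, $j\le k$, and $W\subseteq\{1,\dots,n\}$. Suppose also that no $P_i$ with $i\in W$ succeeds on any $j$-extension of $\sigma$. Then the team $(P_i^\sigma)_{i\notin W}$ learns $f$ from $j$-teachers. In particular $|W|<n$.

**Proof:** Overwriting the first rows of a $j$-teacher by $\sigma$ gives a $k$-teacher that is a $j$-extension of $\sigma$. Some $P_i$ succeeds on it, and necessarily $i\notin W$. ■

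A learner who knows the true answers can play the part of a fallible teacher. The next lemma shows that playing this part generically produces a student who is both locked and right.

**Lemma 5.4** Let $k\ge1$. There is an algorithm which, given a team $\mathcal P$, the data of $f$ and the true answers about $f$, outputs $k$-valid stems $\sigma_0,\sigma_1,\dots$ with $|\sigma_s|=s$. If $\mathcal P$ learns $f$ from $k$-teachers, then some member $P$ has both of the following properties.

a) $P$ is $(k-1)$-locked at $\sigma_s$ for almost all $s$.

b) The sequence $t\mapsto H(P,\sigma_{s(t)},k-1,t)$ is successful whenever $s(t)\to\infty$.

**Proof:** Let $Z$ be the join of $f$ and the true answers. Validity of stems is decidable from $Z$. For $P\in\mathcal P$ and $v\in\mathbf N$, let $U_{P,v}$ be the set of $k$-valid stems $\gamma$ on which $P$ slips at some $u$ with $v\le u<|\gamma|$. These sets are uniformly enumerable from $Z$.

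Using the jump $Z'$, build a strictly increasing chain of $k$-valid stems, with one step for each pair $(P,v)$. At that step, pass to an extension in $U_{P,v}$ if there is one, and in any case append a constant correct row. The union $G$ of the chain is a $k$-teacher for $f$.

By the uniform Limit Lemma [17], each row of $G$ is the limit of guesses computable from $Z$. Let $\sigma_s$ consist of the $s$-th guesses for the first $s$ rows. A guess that is not a $k$-row with the correct limit is replaced by the constant correct row. Every initial part of $G$ is then an initial part of almost all $\sigma_s$.

Some member $P$ succeeds on $G$. Choose $v$ so that $P$ does not slip on $G$ at any $u\ge v$. No initial part of $G$ lies in $U_{P,v}$. By the construction, some initial part $\gamma$ of $G$ has no extension in $U_{P,v}$. We may take $|\gamma|\ge v$. Almost all $\sigma_s$ extend $\gamma$.

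a) Let $\sigma$ be a $k$-valid stem extending $\gamma$. Suppose that $P$ slips at some $u\ge|\sigma|$ on a $(k-1)$-extension $\rho$ of $\sigma$. Take the first $u+1$ rows of $\rho$. In each of these rows beyond $\sigma$, replace all entries from time $u+1$ on by the true answer. This adds at most one change to the row, and it does not affect the conjectures at times $u$ and $u+1$. We obtain an extension of $\gamma$ in $U_{P,v}$, a contradiction.

b) Let $\sigma$ be as in a). Since $\sigma\notin U_{P,v}$, and by a), $P$ does not slip at any $u\ge v$ on any $(k-1)$-extension of $\sigma$. Its conjectures up to time $v$ are those made on $G$.

For EX it follows that $H(P,\sigma,k-1,t)=P(f,G,v)$, which is a program for $f$.

For BC, the only refutable programs offered to the amalgam are among the $P(f,G,u)$ with $u<v$. They are discarded for all large $t$, independently of $\sigma$. Fix $u_0$ such that $P(f,G,u_0)$ computes $f$. This program is included as soon as $t\ge u_0$ and $\sigma_{s(t)}$ begins with the first $u_0$ rows of $G$. Hence almost all the amalgams compute $f$. ■

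## 6 Trading Mindchanges for Students

Lemma 4.2 suggests doubling the team. One copy waits for certified answers, and the other uses $\tau^{\phi,\beta}$. To do better, we let a waiting member keep its place only while it appears to be locked. If few members are locked, the others are numerous enough to run the whole old team. If many are locked, then either one of them is right, or they can all be dropped and the problem becomes smaller.

**Theorem 6.1** For each $k$ there is an effective map $S_k$, taking teams of any size $n$ to teams of size $n+\lfloor n/(k+1)\rfloor$, with the following property. For every $f$, if $\mathcal P$ learns $f$ from $k$-teachers, then $S_k(\mathcal P)$ learns $f$ from $(k+1)$-teachers.

**Proof:** We use induction on $k$. Let $\mathcal P=(P_1,\dots,P_n)$, and let $\tau$ denote the $(k+1)$-teacher given to the new team.

If $k=0$, we have $2n$ members. The first $n$ run $\mathcal P$ on the certified answers, waiting when necessary. The others run $\mathcal P$ on $\tau^{\phi,\beta}$, where $(\phi,\beta)$ is guessed by Lemma 4.2 c). If all queries are certified, a member of the first group succeeds. Otherwise a member of the second group does.

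Now let $k\ge1$ and $a=\lfloor n/(k+1)\rfloor$.

**Construction of $S_k(\mathcal P)=(R_1,\dots,R_{n+a})$**

At time $t$ every member performs the following steps. Each search or simulation is cut off after $t$ steps.

1. Run the algorithm of Lemma 5.4 for $\mathcal P$, making it request the answers to $\phi_0,\dots,\phi_{s-1}$ before it outputs $\sigma_s$. Whenever it requests an answer, suspend it until that query is certified. Let $\sigma$ be the last stem output, or the empty stem if there is none.

2. Let $W$ be the set of $i\le n$ for which no failure of "$P_i$ is $(k-1)$-locked at $\sigma$" is found. Put $q=|W|$.

3. Let $(\phi,\beta)$ be the current guess from Lemma 4.2 c).

4. For $i\in W$, the member $R_i$ outputs $H(P_i,\sigma,k-1,t)$.

5. The other $n+a-q$ members, in order of their indices, simulate the members of the following team on $\tau^{\phi,\beta}$ and copy their latest conjectures:
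$$\mathcal P\quad\text{if }q\le a,\qquad\qquad S_{k-1}\big((P_i^\sigma)_{i\notin W}\big)\quad\text{if }a<q<n.$$
A member with nothing to copy outputs $0$.

**End of Construction**

We first check that step 5 has enough members. If $q\le a$, then $n+a-q\ge n$. If $q>a$, then $n<(a+1)(k+1)$ gives

$$n-q<(a+1)(k+1)-(a+1)=(a+1)k.$$

So the simulated team has $n-q+\lfloor(n-q)/k\rfloor\le n-q+a$ members, as required.

Suppose now that $\mathcal P$ learns $f$ from $k$-teachers and that $\tau$ is a $(k+1)$-teacher for $f$. All answers supplied in step 1 are true.

*Case 1: Every query is certified.* The stem at time $t$ is $\sigma_{s(t)}$, where $s(t)\to\infty$. Let $P_i$ be the member given by Lemma 5.4. By part a) of that lemma, $i\in W$ at almost all times. By part b), $R_i$ succeeds.

*Case 2: Some query is not certified.* Step 1 outputs only finitely many stems, so $\sigma$ settles on a $k$-valid stem. Then $W$ settles on the set of those $i$ for which $P_i$ is $(k-1)$-locked at $\sigma$. The pair $(\phi,\beta)$ also settles, and $\tau^{\phi,\beta}$ is a $k$-teacher for $f$. Thus each member eventually keeps a fixed task. Consider the final values of $\sigma$, $W$ and $q$.

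- If $q\le a$, all of $\mathcal P$ is run on a $k$-teacher, and some member succeeds.
- If $q>a$ and some $P_i$ with $i\in W$ succeeds on a $(k-1)$-extension of $\sigma$, then $R_i$ succeeds by Lemma 5.2.
- Otherwise Lemma 5.3 shows that $q<n$ and that $(P_i^\sigma)_{i\notin W}$ learns $f$ from $(k-1)$-teachers. By the induction hypothesis its image under $S_{k-1}$ learns $f$ from $k$-teachers. So a member in step 5 succeeds. ■

**Corollary 6.2** Inclusion (1) holds for every $L$ and all $k\le\ell$.

**Proof:** Write $n=a(k+1)+r$ with $0\le r\le k$. For $j\ge k$, the map $S_j$ takes a team of size $a(j+1)+r$ to one of size $a(j+2)+r$. Applying $S_k,\dots,S_{\ell-1}$ gives a team of size $a(\ell+1)+r=N$. ■

## 7 When Are Finitely Many Queries Enough?

When $n\le k$, further mindchanges cost nothing in (1). The next theorem explains this. Its case $n=1$ shows that the finiteness hypothesis of [10, Lemma 8.2 b)] characterizes the classes that a single student can learn from all fallible teachers.

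**Theorem 7.1** If $1\le n\le k$, then

$$[1,n]\mathrm T_k\mathcal I(L)=[1,n]\mathrm T_*\mathcal I(L)=[1,n]\mathrm Q\mathcal I(L,*).$$

**Proof:** The third type is contained in the second by the argument of [10]. Rerun each machine at each time with the teacher's current answers. The finitely many answers needed by a successful machine are eventually correct. The second type is clearly contained in the first.

Now let $\mathcal P=(P_1,\dots,P_n)$ learn $f$ from $k$-teachers. For $0\le q\le n$, call $(\sigma,W)$ a *$q$-pair* if $\sigma$ is $k$-valid, $|W|=q$, and $P_i$ is $(n-q)$-locked at $\sigma$ for all $i\in W$.

For $1\le q\le n$, machine $M_q$ goes through a list of all candidates $(\sigma,W)$ with $|W|=q$. It checks validity by asking $|\sigma|$ queries. It keeps a valid candidate until it discovers a failure of locking, and meanwhile outputs

$$\mathrm{am}_t(\{H(P_i,\sigma,n-q,t):i\in W\}).$$

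If a $q$-pair exists, $M_q$ settles on the first one after finitely many queries.

A $0$-pair exists. Let $q$ be the largest number for which a $q$-pair exists, let $(\sigma,W)$ be any $q$-pair, and put $j=n-q\le k$. We claim that some $P_i$ with $i\in W$ succeeds on a $j$-extension of $\sigma$. Given the claim, $q\ge1$, and $M_q$ succeeds by Lemmas 5.2 and 2.8 a).

Suppose that the claim fails. By Lemma 5.3, $j\ge1$ and $(P_i^\sigma)_{i\notin W}$ learns $f$ from $j$-teachers. By Lemma 5.4 a), some $P_i^\sigma$ with $i\notin W$ is $(j-1)$-locked at a $j$-valid stem of length at least $|\sigma|$. Overwrite the first rows of that stem by $\sigma$, and call the result $\sigma'$. Then $\sigma'$ is $k$-valid and $P_i$ is $(j-1)$-locked at $\sigma'$.

Every $(j-1)$-extension of $\sigma'$ is a $j$-extension of $\sigma$. So the members indexed by $W$ are $(j-1)$-locked at $\sigma'$ too. Hence $(\sigma',W\cup\{i\})$ is a $(q+1)$-pair, contrary to the choice of $q$. ■

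## 8 Separating the Team Hierarchies

### 8.1 A Variant of the Omega Operator

The omega operator of [10] hides the values of $f$ in blocks of zeros whose lengths are multiples of large factorials. We add a second series of blocks, which lists the values of an injective function $g$. Queries can detect individual members of the range of $g$, but each query is sensitive to only finitely many of them.

**Lemma 8.1** Let $L$ be standard. There is a computable operator that assigns a total function $X_{f,g}$ to every $f\in\mathbf N^\omega$ and every injective $g\in\mathbf N^\omega$, with the following properties.

a) The functions $f$ and $g$ are uniformly computable from $X_{f,g}$.

b) There is a computable list of queries $\eta_j$ such that $\eta_j(X_{f,g})$ is true iff $j\in\mathrm{range}(g)$.

c) From a query $\phi$ one can compute a number $d$, and from $\phi,f,g$ one can compute guesses $\beta_d,\beta_{d+1},\dots$ that converge to $\phi(X_{f,g})$. Moreover $\beta_{s+1}\ne\beta_s$ only if $g(s)<d$.

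**Proof:** *Languages with successor or order, without addition.* Put $X_{f,g}=w_0w_1w_2\cdots$, where

$$w_s=1\,0^{(f(s)+1)(s+1)!}\,11\,0^{(g(s)+1)!}.$$

Part a) is clear. The query $\eta_j$ says that the word $110^{(j+1)!}1$ occurs. This can be expressed in $[\mathrm{Succ}]$ and in $[<]$.

For c), take a Büchi automaton $\mathcal A$ for $\phi$. The *profile* of a nonempty word records, for each pair of states, whether $\mathcal A$ can pass from the first to the second on that word, and whether it can do so through an accepting state. Profiles form a finite semigroup. The acceptance of an infinite product of nonempty words depends only on their profiles.

Compute $d\ge1$ such that the profile of $0^d$ is idempotent. Then $0^{cd}$ has this same profile for all $c\ge1$. Hence, if $s\ge d$ and $g(s)\ge d$, the word $w_s$ has the same profile as $z=10^d110^d$.

Let $\beta_s=1$ iff $\mathcal A$ accepts $w_0\cdots w_{s-1}z^\omega$. For $s\ge d$ we have $\beta_{s+1}=\beta_s$ unless $g(s)<d$. As $g$ is injective, almost all $w_s$ have the profile of $z$. So $\beta_s$ is eventually correct.

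*Languages with addition.* Replace the set $X$ just constructed by $\{b^i:i\in X\}$, with $b=2$ for $[+,<]$. Part c) follows from Fact 2.3 b). In $\eta_j$, replace the consecutive positions $x,x+1,x+2,\dots$ by the terms $x,bx,b^2x,\dots$. The word being sought begins with $1$, so $x$ is forced to be a power of $b$.

*The language $[\emptyset]$.* Let $y=10^{f(0)+1}10^{f(1)+1}\cdots$. Define $X=X_{f,g}$ by

$$X(4s)=4s,\qquad X(4s+1)=4g(s),$$

and let $X$ fix $4s+2$ and $4s+3$ if $y(s)=0$ and swap them if $y(s)=1$. Part a) is clear, and we take $\eta_j$ to be $(\exists x)[x\ne4j\wedge\mathcal F(x)=4j]$.

The graph of $X$ has three kinds of components: isolated fixed points, 2-cycles, and fixed points with one other preimage. Each kind occurs infinitely often. Choose $d$ so that all numerals in $\phi$ are below $4d$. Let $q$ be the quantifier rank of $\phi$ when it is written with the graph of $\mathcal F$ as a relation.

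By the usual Ehrenfeucht–Fraïssé argument, $\phi$ keeps its truth value if we retain only the components that meet $[0,4d)$ and $q$ further components of each kind. Up to isomorphism fixing $[0,4d)$, this finite structure can be computed from the first $d$ values of $y$ and $g$ and from the set $\mathrm{range}(g)\cap[0,d)$. Let $\beta_s$ be the truth value obtained by using $\{g(0),\dots,g(s-1)\}$ in place of $\mathrm{range}(g)$. This gives c). ■

### 8.2 Bounded Mindchanges

**Lemma 8.2** Let $L$ be standard, $a\ge0$ and $\mathcal C\in[1,a(\ell+1)]\mathcal I$. Then there is a recoding $\Gamma$ such that $\Gamma(\mathrm{DEC})\in\mathrm{QAN}_\ell(L)$ and $\Gamma(\mathcal C)\in[1,a]\mathrm Q\mathcal I(L)$.

**Proof:** We put $\Gamma(f)=X_{f,g}$, where $g$ is uniformly computable from $f$, is injective, and satisfies $g(s)\le s+\ell$.

Any such choice gives $\Gamma(\mathrm{DEC})\in\mathrm{QAN}_\ell(L)$. Indeed, $g(0),\dots,g(d-1)$ occupy all but $\ell$ of the numbers below $d+\ell$. So at most $\ell$ values $s\ge d$ have $g(s)<d$, and Lemma 8.1 a) and c) apply.

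If $a=0$ or $\ell=0$, take $g(s)=s$. Otherwise fix a team of $a(\ell+1)$ total passive machines that learns $\mathcal C$. Let $p(f)$ be the number of its members whose output on $f$ is steady. We apply the procedure Search of Lemma 2.8 to these outputs.

**Construction of $g$**

Place markers $1,\dots,\ell$ on the numbers $0,\dots,\ell-1$.

*Stage $s$:* Write $s=\ell t+h-1$ with $1\le h\le\ell$. If $\mathrm{Search}(ha+1)$ issues a guess at its step $t$, let $g(s)$ be the position of marker $h$, and move that marker to $s+\ell$. Otherwise let $g(s)=s+\ell$.

**End of Construction**

Before stage $s$, the earlier values of $g$ and the positions of the markers are distinct and together fill $[0,s+\ell)$. Hence $g$ is injective and $g(s)\le s+\ell$.

The numbers missing from the range of $g$ are the final positions of the markers that come to rest. Marker $h$ comes to rest iff $p(f)>ha$. For $f\in\mathcal C$ we have $1\le p(f)\le a(\ell+1)$, so the number of missing values is

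$$e=\lfloor(p(f)-1)/a\rfloor.$$

For $1\le i\le a$, the $i$-th query machine asks $\eta_0,\eta_1,\dots$ and counts the negative answers. It thus finds $e$ in the limit. It decodes $f$, runs $\mathrm{Search}(ea+i)$, and merges the sequences in the current guess by Lemma 2.8 a).

For one value of $i$ we have $ea+i=p(f)$. That machine finds all the steady sequences, and one of them is successful. It therefore learns $f$, and it translates its conjectures into programs for $\Gamma(f)$. ■

**Theorem 8.3** Let $L$ be standard, $n\ge1$ and $k\le\ell$, and let $N$ be as in (1). The following are equivalent for $\mathcal C\subseteq\mathrm{DEC}$.

a) $\mathcal C\in[1,N]\mathcal I$.

b) For some recoding $\Gamma$, $\ \Gamma(\mathcal C)\in[1,n]\mathrm T_k\mathcal I(L)\cap\mathrm{QAN}_\ell(L)$.

**Proof:** Assume b). Corollary 6.2 and Lemma 2.6 give $\Gamma(\mathcal C)\in[1,N]\mathcal I$, and a) follows.

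Assume a). Write $n=a(k+1)+r$ with $0\le r\le k$, so that $N=a(\ell+1)+r$. Splitting the team gives $\mathcal C=\mathcal C_1\cup\mathcal C_2$ with $\mathcal C_1\in[1,a(\ell+1)]\mathcal I$ and $\mathcal C_2\in[1,r]\mathcal I$. Apply Lemma 8.2 to $\mathcal C_1$. Then $\Gamma(\mathcal C)\in\mathrm{QAN}_\ell(L)$, and by Corollary 6.2,

$$\Gamma(\mathcal C_1)\in[1,a]\mathrm T_0\mathcal I(L)\subseteq[1,a(k+1)]\mathrm T_k\mathcal I(L).$$

Another $r$ students learn $\Gamma(\mathcal C_2)$ without the teacher. Together they form a team of size $n$. ■

**Theorem 8.4** Let $L$ be standard, $n,m\ge1$ and $k,\ell\ge0$. Then

$$[1,n]\mathrm T_k\mathcal I(L)\subseteq[1,m]\mathrm T_\ell\mathcal I(L)\iff m\ge n+\max(0,\ell-k)\left\lfloor\frac n{k+1}\right\rfloor.$$

**Proof:** Sufficiency follows from Corollary 6.2 and monotonicity.

Suppose that $\ell\ge k$ and $m<N$. By Theorem 2.1 there is a class $\mathcal C\in[1,N]\mathcal I-[1,m]\mathcal I$. Take $\Gamma$ from Theorem 8.3. If $\Gamma(\mathcal C)$ were in $[1,m]\mathrm T_\ell\mathcal I(L)$, then Lemma 2.6 would put $\Gamma(\mathcal C)$, and hence $\mathcal C$, in $[1,m]\mathcal I$. So the inclusion fails.

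Suppose that $\ell<k$ and $m<n$. Take $\mathcal C\in[1,n]\mathcal I-[1,m]\mathcal I$, and let $\Gamma(f)=X_{f,g}$ with $g(s)=s$. Then $\Gamma(\mathcal C)\in[1,n]\mathcal I\subseteq[1,n]\mathrm T_k\mathcal I(L)$ and $\Gamma(\mathcal C)\in\mathrm{QAN}_0(L)$. Lemma 2.6 again excludes $\Gamma(\mathcal C)$ from $[1,m]\mathrm T_\ell\mathcal I(L)$. ■

The case $k=0$ of Theorem 8.3, together with Theorem 2.1, answers the question of the introduction.

**Corollary 8.5** For standard $L$ and $n,m\ge1$,

$$[1,n]\mathrm Q\mathcal I(L)\cap\mathrm{QAN}_\ell(L)\subseteq[1,m]\mathcal I\iff m\ge n(\ell+1).$$

In particular, $\mathrm{QEX}(L)\cap\mathrm{QAN}_1(L)$ is contained in $[1,2]\mathrm{EX}$ but not in EX.

**Note 8.6** Theorem 8.4 also settles the case where $c$ out of $d$ students must succeed. As for passive machines [15], such a team is equivalent to a $[1,\lfloor d/c\rfloor]$ team. In one direction, take $c$ copies of each member. In the other, let member $i$ merge the sequences found by $\mathrm{Search}(ic)$. For the largest $i$ whose search settles, fewer than $c$ steady sequences are left out, so a successful one is included.

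### 8.3 Unbounded Mindchanges

**Theorem 8.7** For standard $L$ there is a recoding $\Gamma$ with $\Gamma(\mathrm{DEC})\in\mathrm{QEX}(L)\cap\mathrm{QAN}(L)$. Hence, for all $m$, $\mathrm{QEX}(L)\cap\mathrm{QAN}(L)$ is contained in neither $[1,m]\mathrm{BC}$ nor $[1,m]\mathrm T_*\mathrm{BC}(L)$.

**Proof:** Let $g$ be a computable injective enumeration of the halting set, and put $\Gamma(f)=X_{f,g}$. By Lemma 8.1, $\Gamma(\mathrm{DEC})\in\mathrm{QAN}(L)$.

The queries $\eta_j$ decide the halting set. So a query machine can find the least program that computes $f$ correctly on $0,\dots,t$. These programs converge to a program for $f$, which the machine translates into one for $\Gamma(f)$. The last assertion follows from Lemma 2.6 and Theorem 2.1. ■

If $n>k$, then $\mathrm{QEX}(L)\subseteq[1,n]\mathrm T_k\mathcal I(L)$ by Corollary 6.2. Thus the hypothesis $n\le k$ in Theorem 7.1 is necessary for every standard language.

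**Note 8.8** The compound queries $\psi\leftrightarrow\phi$ of Section 4 play an essential role. In $[\emptyset]$, $[\mathrm{Succ}]$ and $[+,<]$, the learner of Theorem 8.7 asks only existential queries. By [10, Theorem 4.3], all existential queries can be answered from the data with one mindchange. Hence no finite team that reads only existential rows can learn $\Gamma(\mathrm{DEC})$ from 1-teachers. With access to all rows, two students suffice.

## 9 Open Problems

*Bounding the students' mindchanges:* Our simulations restart the students an unbounded number of times. What is the trade-off when the students, as well as the teacher, have a mindchange bound?

*Anomalies:* An amalgam of programs with anomalies may accumulate their errors, and a recoding may turn one error into infinitely many. What replaces Theorem 8.4 for $\mathrm{EX}^a$ and $\mathrm{BC}^a$?

*Query languages:* Inclusion (1) holds for every language. It is not optimal for $[+,\times]$, where DEC can be learned with finitely many queries [12]. Is there a language in which the cost of a mindchange is sometimes positive, but smaller than $\lfloor n/(k+1)\rfloor$?
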